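\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}

\title{\textbf{A Sharp Tradeoff between Memory and Length in Recurrence Relations for Generic Orthogonal Polynomials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

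\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for polynomial Vandermonde matrices and Krylov subspaces rest on short recurrence relations. We determine how short an exact recurrence for the first $k$ orthogonal polynomials, or Arnoldi vectors, of a nonderogatory matrix can be. The recurrence stores $m$ vectors and may apply arbitrary linear maps to them. It must be valid on an open set of complex starting vectors. Its length is the number of real coefficients, continuously differentiable in the starting vector, that its steps use. For every class of nonderogatory matrices of unbounded order, the worst-case minimal length falls into one of three regimes. It is $\Theta(k)$ for all large enough $m$, or $\Theta(k^2/m)$ for $2\le m\le k$, or exactly $k(k+1)$ for all $m\ge 2$. We characterize each regime by low-rank relations between the matrix and its adjoint. For diagonal matrices the lower bound of order $k^2/m$, with $k\ge 8m$, also holds for nonlinear recurrences that act node by node. Both bounds of order $k^2/m$ come from an algebraic independence theorem for values of orthogonal polynomials.
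\end{abstract}

\section{Introduction}
Let $x_1,\ldots,x_n$ be distinct complex nodes and let $Q_0,Q_1,\ldots$ be polynomials with $\deg Q_j=j$. The cost of computing with the polynomial Vandermonde matrix
\[
V_Q(x)=\big[\,Q_{j-1}(x_i)\,\big]_{i,j=1}^n
\]
depends on the recurrence relations that the polynomials satisfy. Perera, Bonik and Olshevsky \cite{PBO14} invert $V_Q(x)$, and Vandermonde-like matrices of fixed displacement rank, in $\mathcal{O}(n^2)$ operations when the polynomials are quasiseparable. Such polynomials obey a recurrence with one auxiliary polynomial and a few coefficients per step. They include the polynomials orthogonal on the real line and on the unit circle.

It is natural to ask what can be done for polynomials orthogonal on other sets. One could carry more auxiliary polynomials, allow a slowly growing number of coefficients, or use operations other than multiplication by the variable. The same question arises for the Arnoldi process, where $\diag(x_1,\ldots,x_n)$ is replaced by a general matrix $A$. Table \ref{tbl:old} lists the standard cases in which a short recurrence is known.

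\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Matrix $A$ & Recurrence relation & Reference\\
\hline
Hermitian & three-term & classical, see \cite{LS08}\\
unitary & Szeg\H{o} two-term & \cite{G93}\\
a polynomial in $A$ is Hermitian & banded, of higher order & \cite{D93}\\
Hermitian plus low rank & with auxiliary vectors & \cite{BR08}\\
$A^*$ is rational in $A$ plus low rank & with auxiliary vectors & \cite{BM00,BMV17}\\
\hline
\end{tabular}
\end{center}
\caption{Recurrences with a bounded number of coefficients per step.}\label{tbl:old}
\end{table}

The classical negative result is the theorem of Faber and Manteuffel \cite{FM84,LS08}. Suppose that, for every starting vector, each Arnoldi step needs only a fixed number of the latest vectors. Then $A^*$ is a polynomial of low degree in $A$, unless the minimal polynomial of $A$ has low degree. Liesen \cite{L07} studied the matrices whose adjoint is a rational function of low degree in the matrix. Recurrences with auxiliary polynomials were matched with quasiseparable Hessenberg matrices in \cite{EGO05,BOZ11}, and algorithms for more general recurrences appear in \cite{DGPRR16}.

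The Faber--Manteuffel theorem excludes one form of recurrence. It gives no bound on the cost of other forms, for instance those that use $A^*$, shifted solves or preconditioners. We prove such bounds for recurrences with arbitrary transfer matrices, and we show that they are sharp.

\subsection{Recurrence relations, memory and length}
Throughout, $A\in\C^{n\times n}$ is nonderogatory, that is, its minimal polynomial has degree $n$, and $1\le k<n$. Let $\cP_j$ be the space of polynomials of degree less than $j$. A starting vector $v\in\C^n$ defines the Krylov spaces $K_j=\{f(A)v: f\in\cP_j\}$. For $v$ outside a proper algebraic set, each $j\le k$ has a unique monic polynomial $Q_j$ of degree $j$ with
\[
q_j:=Q_j(A)v\ \perp\ K_j .
\]
The $q_j$ are the Arnoldi vectors. If $A=\diag(x_1,\ldots,x_n)$, the $Q_j$ are orthogonal on the nodes with weights $|v_i|^2$, and the $q_j$ are columns of $\diag(v)V_Q(x)$.

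\begin{definition}\label{def:rec}
A \emph{recurrence with memory $m$} for $q_1,\ldots,q_k$ has the form
\begin{equation}\label{eq:rec}
u_0=T_0v,\qquad u_j=T_j(\theta_j(v))\,u_{j-1},\quad j=1,\ldots,k.
\end{equation}
Here $v$ ranges over a nonempty open set $\Omega\subseteq\C^n$, and $u_j\in\C^{mn}$ consists of $m$ blocks of size $n$. The matrix $T_0$ and the functions $T_j:\R^{c_j}\to\C^{mn\times mn}$ are arbitrary. They may depend on $A$ and $k$, but not on $v$. The coefficients $\theta_j:\Omega\to\R^{c_j}$ are of class $C^1$. For $j\ge1$ the first block of $u_j$ must equal $\kappa_j(v)q_j$, where $\kappa_j$ is a nowhere vanishing $C^1$ function.

The \emph{length} of the recurrence is $c_1+\cdots+c_k$. The least possible length is denoted by $L(A,k,m)$.
\end{definition}

\begin{example}{\bf (General recurrence)}
The Arnoldi relation $q_j=Aq_{j-1}-\sum_{i<j}a_{ij}q_i$ has $j$ complex coefficients in step $j$. It has memory $k+1$ and length $k(k+1)$.
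\end{example}

\begin{example}{\bf (Quasiseparable recurrence)}
The two-term relations used in \cite{EGO05,PBO14} are, up to the order of the two blocks, the case
\[
T_j=\begin{bmatrix}\alpha_jI&\beta_jI\\ \gamma_jI&\delta_jA+\eta_jI\end{bmatrix}.
\]
They have memory $2$ and length at most $10k$.
\end{example}

\noindent Linear maps that do not depend on $v$ cost nothing in Definition \ref{def:rec}. These include $A$, $A^*$, matrix functions, preconditioners and fast transforms. Computing the coefficients is also free. A coefficient is counted once in each step that uses it. Hence a lower bound on the length also bounds the number of vector updates with data-dependent multipliers, together with solves with data-dependent shifts. Coefficients obtained by finitely many arithmetic operations, roots and comparisons are $C^1$ on some open set.

\subsection{Relations between a matrix and its adjoint}
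For a polynomial $\Phi(\zeta,z)=\sum c_{ab}\zeta^az^b$ we write
\[
\Phi[A]=\sum c_{ab}(A^*)^aA^b .
\]
The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Whenever we write $r(A)$, the function $r$ has no pole at an eigenvalue of $A$.

\begin{definition}\label{def:class}
Let $\cA$ be a set of nonderogatory matrices.
\begin{itemize}
\item $\cA$ is \emph{algebraic}, with parameters $(\delta,\rho)$, if every $A\in\cA$ has a nonzero $\Phi$ of degree at most $\delta$ in each variable with $\rank\Phi[A]\le\rho$.
\item $\cA$ is \emph{lemniscatic}, with parameters $(d,\rho)$, if every $A\in\cA$ has a nonconstant rational function $r$ of degree at most $d$ with $\rank(r(A)-r(A)^*)\le\rho$.
\end{itemize}
\end{definition}

\noindent A lemniscatic class is algebraic. Indeed, for $r=a/b$ take $\Phi=\bar b(\zeta)a(z)-\bar a(\zeta)b(z)$, where the bar conjugates coefficients. For diagonal matrices the two conditions say that all but $\rho$ nodes lie on a curve $\Phi(\bar z,z)=0$, or on a rational lemniscate $\operatorname{Im}r(z)=0$. The classes in Table \ref{tbl:old}, with bounded degrees and ranks, all admit short recurrences. For a single matrix we use the following quantitative way of failing to be lemniscatic.

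\begin{definition}
Let $p\ge2$. The matrix $A$ satisfies \emph{condition $N(k,p)$} if
\[
\rank(r(A)-r(A)^*)>4(k+1)^4
\]
for every nonconstant rational function $r$ of degree less than $p$. In particular, $n>4(k+1)^4$.
\end{definition}

\subsection{Main results}
Let $L_\cA(k,m)$ be the supremum of $L(A,k,m)$ over the matrices in $\cA$ of order greater than $k$.

\begin{theorem}\label{thm:main}
Let $\cA$ be any set of nonderogatory complex matrices whose orders are unbounded, and let $k\ge1$.
\begin{enumerate}
\item[\rm(I)] If $\cA$ is lemniscatic with parameters $(d,\rho)$ and $m_0=6d+\rho$, then
\[
k\le L_\cA(k,m)\le 2m_0(m_0+1)\,k\qquad\text{for all } m\ge m_0 .
\]
\item[\rm(II)] If $\cA$ is algebraic with parameters $(\delta,\rho)$ but is not lemniscatic, then
\[
\frac{k^2}{128\,m}\le L_\cA(k,m)\le 24(\delta+\rho)\frac{k^2}{m}\qquad\text{for } 2\le m\le k .
\]
\item[\rm(III)] If $\cA$ is not algebraic, then $L_\cA(k,m)=k(k+1)$ for all $m\ge2$.
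\end{enumerate}
\end{theorem}

\noindent Thus outside the first regime the product of memory and length is at least $k^2/128$, whatever linear maps are used. In the third regime the Arnoldi relation is a shortest recurrence. The second regime contains nodes on a noncircular ellipse and tridiagonal Toeplitz matrices of convection--diffusion type (Example \ref{ex:ellipse}).

In Section \ref{sec:curve} we attach an algebraic curve to $A$, and in Section \ref{sec:sep} we give a criterion for it to come from a lemniscate. Section \ref{sec:indep} contains the central step. Under $N(k,p)$, any $\ell$ of the polynomials $Q_j$ with $\ell(p-1)\le j\le k$ take algebraically independent values, up to scaling, at $p$ suitable points. Section \ref{sec:lower} deduces lower bounds for individual matrices and for nonlinear recurrences. Section \ref{sec:upper} constructs matching recurrences. Section \ref{sec:regimes} proves Theorem \ref{thm:main} and transfers the lower bounds to GMRES.

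\section{Moment matrices and the curve of a matrix}\label{sec:curve}
In this section we find a large linear space of moment matrices of $A$. Let $\cB_k$ be the space of polynomials $\Phi(\zeta,z)$ of degree at most $k$ in each variable. Put $\Phi^\#=\sum\bar c_{ab}\zeta^bz^a$, so that $\Phi^\#[A]=\Phi[A]^*$. Define
\[
M(v,w)=\big[\,w^T(A^*)^aA^bv\,\big]_{a,b=0}^k,\qquad v,w\in\C^n .
\]
Then $M(v,\bar v)$ is the Gram matrix of $v,Av,\ldots,A^kv$. For any matrix $M$ of this size put $\langle\Phi,M\rangle=\sum c_{ab}M_{ab}$.

Two facts will be used repeatedly. If $C=\sum_a\zeta^aC_a(z)$, then $(C\Phi)[A]=\sum_a(A^*)^a\Phi[A]C_a(A)$, and so
\begin{equation}\label{eq:mult}
\rank\,(C\Phi)[A]\le(1+\deg_\zeta C)\rank\Phi[A].
\end{equation}
Also, since $A$ is nonderogatory, $h(A)$ and $h(A^*)$ have nullity at most $\deg h$ for every nonzero polynomial $h$.

The first lemma uses a standard argument on locally linearly dependent operators \cite{BS99}.

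\begin{lemma}\label{lem:moment}
There are a vector $v_0$ and a subspace $\cR=\cR^\#$ of $\cB_k$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $\rank\Phi[A]\le2(k+1)^2$ for every $\Phi\in\cR$.
\item[\rm(b)] If $\langle\Phi,M\rangle=0$ for all $\Phi\in\cR$, then $M=M(v_0,w)$ for some $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $v_0$ so that $S=\{\Phi[A]v_0:\Phi\in\cB_k\}$ has the largest possible dimension $e\le(k+1)^2$. Let $\Phi_1[A]v_0,\ldots,\Phi_e[A]v_0$ be a basis of $S$, and put $\cR_0=\{\Phi\in\cB_k:\Phi[A]v_0=0\}$.

Take $\Phi\in\cR_0$, $y\in\C^n$ and $\varepsilon\ne0$. By maximality, the $e$ vectors $\Phi_i[A](v_0+\varepsilon y)$ together with
\[
\Phi[A]y=\varepsilon^{-1}\Phi[A](v_0+\varepsilon y)
\]
are linearly dependent. Letting $\varepsilon\to0$ gives $\Phi[A]y\in S$. Hence $\rank\Phi[A]\le e$, and $\cR=\cR_0+\cR_0^\#$ satisfies (a).

If $M$ is as in (b), then $\Phi[A]v_0\mapsto\langle\Phi,M\rangle$ is a well defined linear functional on $S$. Extend it to a functional $w^T$ on $\C^n$.
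\end{proof}

\noindent We fix such a space $\cR$. If $\cR=0$, put $F=0$. Otherwise write the greatest common divisor of $\cR$ as
\[
G=g_1(z)\,g_2(\zeta)\,F(\zeta,z),
\]
where every irreducible factor of $F$ involves both variables. In both cases every member of $\cR$ is a multiple of $F$, and $F^\#$ is a scalar multiple of $F$. We call $F=0$ the \emph{curve} of $A$. The next lemma shows that $F$ is itself a relation of low rank.

\begin{lemma}\label{lem:curve}
We have $\rank F[A]\le4(k+1)^3$. In particular, $F$ is not a nonzero constant if $n>4(k+1)^3$.
\end{lemma}
\begin{proof}
Assume $\cR\ne0$ and take a nonzero $G\Psi_1\in\cR$. For each irreducible factor of $\Psi_1$, the members $G\Psi$ of $\cR$ for which that factor divides $\Psi$ form a proper subspace. So there is a nonzero $G\Psi_2\in\cR$ with $\Psi_1,\Psi_2$ coprime.

There is then a nonzero polynomial $h(z)=C_1\Psi_1+C_2\Psi_2$ with $\deg h\le2k^2$ and $\deg_\zeta C_i<k$. If some $\Psi_i$ does not involve $\zeta$, take $h=\Psi_i$. Otherwise take the resultant with respect to $\zeta$. By (\ref{eq:mult}) and Lemma \ref{lem:moment}, the matrix
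\[
(hG)[A]=g_2(A^*)\,F[A]\,(hg_1)(A)
\]
has rank at most $4k(k+1)^2$. The nullities of the outer factors add up to at most $2k^2+2k$. Finally, $4k(k+1)^2+2k^2+2k\le4(k+1)^3$.
\end{proof}

\section{Separation of variables on the curve}\label{sec:sep}
In this section we relate condition $N(k,p)$ to a graph defined by the curve. Suppose that $F$ is nonconstant. Then neither $F(\zeta_0,\cdot)$ nor $F(\cdot,z_0)$ ever vanishes identically. Call distinct points $x,y\in\C$ \emph{adjacent} if
\[
F(\zeta_0,x)=F(\zeta_0,y)=0\quad\text{for some }\zeta_0\in\C .
\]
The connected components of this graph will be called \emph{orbits}. Each point has finitely many neighbors, so each orbit is countable.

The link between finite orbits and separated variables is known, see \cite{F78,BKP20}. We prove the version we need, which keeps track of degrees and of the Hermitian symmetry.

\begin{lemma}\label{lem:sep}
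Suppose that $F$ is nonconstant and squarefree, and that only finitely many orbits have $p$ or more points. Then there are a rational function $f=f_1/f_2$ in lowest terms, of degree $d$ with $1\le d<p$, and a nonsingular Hermitian $2\times2$ matrix $\Gamma$ such that $F$ divides
\[
\Delta(\zeta,z)=\sum_{i,j=1}^2\Gamma_{ij}\,\bar f_i(\zeta)f_j(z).
\]
\end{lemma}
\begin{proof}
Let $\K\subset\C$ be a countable algebraically closed field that is closed under conjugation and contains the coefficients of $F$. In this proof, call the numbers outside $\K$ generic. On the curve, $\zeta$ is generic if and only if $z$ is. So the orbit of a generic point consists of generic points.

The automorphisms of $\C$ over $\K$ permute the orbits and act transitively on the generic points. Hence all generic orbits have the same size $d$. There are uncountably many of them, so $d<p$. The elementary symmetric functions of the orbit of a generic point $x$ are fixed by all automorphisms over $\K(x)$. They therefore equal $e_1(x),\ldots,e_d(x)$, with $e_i\in\K(z)$ independent of $x$.

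The element $z$ has degree at most $d$ over $\K(e_1,\ldots,e_d)$. By L\"uroth's theorem this field is $\K(f)$ for a nonconstant rational function $f$, and $\deg f\le d$. The $e_i$ are constant on each generic orbit, and so is $f$. It follows that $\deg f=d$ and that the generic orbits are fibers of $f$.

For generic $\zeta$, the polynomial $F(\zeta,\cdot)$ has a root, and all its roots lie in one orbit. The common value of $f$ at these roots is fixed by all automorphisms over $\K(\zeta)$. So there is $g\in\K(\zeta)$ with $f(z)=g(\zeta)$ at the generic points of the curve.

The curve is invariant under $(\zeta,z)\mapsto(\bar z,\bar\zeta)$, because $F^\#$ is a multiple of $F$. This gives $\bar f(\zeta)=\bar g(z)$ at its generic points. Thus $\bar g$ takes equal values at adjacent generic points, so it is constant on the generic fibers of $f$. Then $d\,\bar g$ is the trace of $\bar g$ over $\K(f)$, and so $\bar g=\varphi\circ f$ with $\varphi$ rational. Using the symmetry once more, we obtain
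\[
\bar f(\zeta)=\varphi(f(z)),\qquad f(z)=\bar\varphi(\bar f(\zeta)).
\]
Hence $\bar\varphi\circ\varphi$ is the identity, and $\varphi$ is a M\"obius transformation.

Clearing denominators in the first equation gives a polynomial $\Delta$ of the stated form with $\Gamma$ nonsingular. It vanishes at infinitely many points of each component of the curve. Since $F$ is squarefree, $F$ divides $\Delta$.

The polynomial $\Delta^\#$ corresponds to $\Gamma^*$ and also vanishes on the curve. So $\Gamma$ and $\Gamma^*$ both define the graph of $\varphi$, and they are proportional. A scalar multiple of $\Gamma$ is therefore Hermitian.
\end{proof}

\noindent Combining this with Lemma \ref{lem:curve} gives the form that is used later.

\begin{corollary}\label{cor:orbits}
Let $A$ satisfy $N(k,p)$ with $2\le p\le k+1$. Then $F=0$, or $F$ has a repeated irreducible factor, or $F$ is nonconstant and infinitely many orbits have at least $p$ points.
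\end{corollary}
\begin{proof}
By Lemma \ref{lem:curve}, $F$ is not a nonzero constant. If the conclusion fails, Lemma \ref{lem:sep} applies. The quotient $\Delta/F$ has degree less than $d\le k$ in $\zeta$, so (\ref{eq:mult}) gives
\[
\rank\Delta[A]\le4(k+1)^4<n .
\]
The matrices $f_1(A)$ and $f_2(A)$ have no common null vector. If $\Gamma$ were definite, $\Delta[A]$ would be definite and would have rank $n$. So $\Gamma$ is indefinite. After an invertible linear change of the pair $f_1,f_2$ we may assume that
\[
\Delta[A]=i\big(f_2(A)^*f_1(A)-f_1(A)^*f_2(A)\big).
\]
Adding a real multiple of $f_1$ to $f_2$ leaves this expression unchanged, and all but finitely many choices make $f_2(A)$ invertible. Then $r=f_1/f_2$ has degree $d<p$, and $i(r(A)-r(A)^*)$ is congruent to $\Delta[A]$. This contradicts $N(k,p)$.
\end{proof}

\section{Independence of the values of orthogonal polynomials}\label{sec:indep}
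In this section we degenerate the orthogonality conditions to interpolation conditions, which can be analyzed directly. We assume that $n>4(k+1)^3$, so that $F$ is zero or nonconstant.

Suppose that the leading minor of order $j$ of a matrix $M$ is nonzero. Let $Q_j^M$ be the monic polynomial of degree $j$ whose coefficient vector is annihilated by the first $j$ rows of $M$. Thus $Q_j=Q_j^{M(v,\bar v)}$. For $J\subseteq\{1,\ldots,k\}$, let $\cY_J$ be the Zariski closure of the set of all tuples $(Q_j^{M(v,w)})_{j\in J}$.

\begin{remark}\label{rem:diff}
Algebraically independent rational functions of $(v,w)$ have a Jacobian of full row rank outside a proper algebraic set. A nonzero polynomial in $(v,w)$ stays nonzero, as a polynomial in $\operatorname{Re}v$ and $\operatorname{Im}v$, when we put $w=\bar v$. After this substitution the differentials of the functions are therefore linearly independent over $\C$, as complex valued forms on $\R^{2n}$, for $v$ in a dense open set.
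\end{remark}

\noindent Let $\Lambda(\zeta_0)$ be the space of linear functionals on $\cP_{k+1}$ that vanish on the multiples of $F(\zeta_0,z)$. A functional is \emph{admissible} if, for every finite set $Z\subset\C$, it lies in the closure of $\bigcup_{\zeta_0\notin Z}\Lambda(\zeta_0)$.

\begin{lemma}\label{lem:adm}
The following functionals are admissible, for all $\alpha,\beta\in\C$:
\begin{enumerate}
\item[\rm(a)] $f\mapsto f(x)$, for every $x\in\C$;
\item[\rm(b)] $f\mapsto\alpha f(x)+\beta f'(x)$, for every $x\in\C$, if $F=0$ or $F$ has a repeated factor;
\item[\rm(c)] $f\mapsto\alpha f(x)+\beta f(y)$, if $x$ and $y$ are adjacent.
\end{enumerate}
\end{lemma}
\begin{proof}
If $F=0$, every functional is admissible. Otherwise let $F_1$ be an irreducible factor of $F$, chosen to be repeated in case (b). It involves both variables. So for all but finitely many $x$ there is $\zeta_0\notin Z$ with $F_1(\zeta_0,x)=0$. Then $x$ is a root of $F(\zeta_0,\cdot)$, and a multiple root in case (b). The remaining points $x$ are limits of these. For (c), if $x,y$ are roots of $F(\zeta_0,\cdot)$, then $F(\zeta_1,\cdot)$ has roots that tend to $x$ and $y$ as $\zeta_1\to\zeta_0$.
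\end{proof}

\noindent The next lemma shows that admissible conditions can be imposed one after another.

\begin{lemma}\label{lem:degen}
For $j\in J$ let $\Lambda_j$ be a $j$-dimensional space of functionals on $\cP_{k+1}$ that annihilates no nonzero member of $\cP_j$. Let $Q_j^\circ$ be the monic polynomial of degree $j$ that it annihilates. Suppose that there is a sequence of tuples $(\lambda_1,\ldots,\lambda_k)$ of admissible functionals along which $\spn(\lambda_1,\ldots,\lambda_j)\to\Lambda_j$ for every $j\in J$. Then $(Q_j^\circ)_{j\in J}\in\cY_J$.
\end{lemma}
\begin{proof}
The set $\cY_J$ is closed, and $Q_j^\circ$ depends continuously on $\Lambda_j$. So we may assume that $\Lambda_j=\spn(\lambda_1,\ldots,\lambda_j)$ and that $\lambda_i\in\Lambda(\zeta_i)$ with distinct $\zeta_1,\ldots,\zeta_k$. For $\varepsilon\ne0$ put
\[
M_{ab}=\sum_{i=1}^k\varepsilon^i\zeta_i^a\lambda_i(z^b).
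\]
Every $\Phi\in\cR$ is a multiple of $F$, so $\langle\Phi,M\rangle=\sum_i\varepsilon^i\lambda_i(\Phi(\zeta_i,\cdot))=0$. By Lemma \ref{lem:moment}, $M=M(v_0,w)$ for some $w$.

Multiply the first $j$ rows of $M$ by the inverse of the scaled Vandermonde matrix $[\varepsilon^i\zeta_i^a]$, where $0\le a<j$ and $1\le i\le j$. The $i$-th row becomes
\[
\lambda_i+\sum_{h>j}\mathcal{O}(\varepsilon^{h-i})\lambda_h .
\]
Hence, for every $j\in J$, the polynomial $Q_j^M$ is defined for small $\varepsilon$ and tends to $Q_j^\circ$.
\end{proof}

\noindent Let $\chi$ be monic of degree $p\le k+1$ and let $g$ be coprime to $\chi$. Write $\Lambda(\chi,g)$ for the $(p-1)$-dimensional space of functionals on $\cP_{k+1}$ that expresses the condition
\[
f\equiv c\,g\pmod\chi\quad\text{for some }c\in\C .
\]
We call $\chi$ a \emph{block} if, for every such $g$, the space $\Lambda(\chi,g)$ is a limit of spaces spanned by $p-1$ admissible functionals.

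\begin{lemma}\label{lem:blocks}
If $A$ satisfies $N(k,p)$ with $2\le p\le k+1$, there are infinitely many pairwise coprime blocks of degree $p$.
\end{lemma}
\begin{proof}
We use Corollary \ref{cor:orbits} and Lemma \ref{lem:adm}. An orbit with at least $p$ points contains a tree with $p$ vertices. Let $\chi$ have these vertices as its roots. The functionals $f(x)/g(x)-f(y)/g(y)$, taken over the edges of the tree, are admissible and span $\Lambda(\chi,g)$. Different orbits give coprime blocks.

If $F=0$ or $F$ has a repeated factor, take $\chi=(z-a)^p$ for any $a$. The functionals $(f/g)'(y_i)$ at $p-1$ distinct points $y_i$ near $a$ are admissible. Divided differences show that, as all $y_i\to a$, their span tends to the span of $(f/g)^{(h)}(a)$, $1\le h<p$. This is $\Lambda(\chi,g)$.
\end{proof}

\noindent A block lets $p-1$ early conditions prescribe a polynomial modulo $\chi$ up to a scalar. One later condition can force that scalar to vanish, which removes all dependence on $g$. Using one block for each polynomial gives the main result of this section.

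\begin{theorem}\label{thm:indep}
Let $A$ satisfy $N(k,p)$ with $p\ge2$. Let $J=\{j_1<\cdots<j_\ell\}$, where $\ell\ge1$, $j_1\ge\ell(p-1)$ and $j_\ell\le k$. Then every set $X\subseteq\C$ with more than $2k^2$ elements contains points $\xi_1,\ldots,\xi_p$ such that the $\ell(p-1)$ functions
\begin{equation}\label{eq:ratios}
v\ \longmapsto\ \frac{Q_j(\xi_i)}{Q_j(\xi_1)},\qquad j\in J,\quad 2\le i\le p,
\end{equation}
are algebraically independent. Their differentials are linearly independent over $\C$ on a dense open set of starting vectors.
\end{theorem}
\begin{proof}
Note that $p\le k+1$. Take pairwise coprime blocks $\chi_1,\ldots,\chi_\ell$ of degree $p$, and a root $a_t$ of each $\chi_t$. Take distinct points $y_1,y_2,\ldots$ that are not roots of these blocks. Let $g_t\in\cP_p$ be coprime to $\chi_t$. The numbers
\[
b_t=j_t-\ell(p-1)-(t-1),\qquad t=1,\ldots,\ell,
\]
are nonnegative and nondecreasing. Let $\Lambda_{j_t}$ be spanned by all the spaces $\Lambda(\chi_s,g_s)$, $1\le s\le\ell$, and by the evaluations at $a_1,\ldots,a_{t-1}$ and $y_1,\ldots,y_{b_t}$.

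Since $\ell p+b_\ell=j_\ell+1\le k+1$, Hermite interpolation shows that this sum is direct. So $\dim\Lambda_{j_t}=j_t$. The spaces are nested. By the definition of a block and Lemma \ref{lem:adm}(a), they are limits of the kind required in Lemma \ref{lem:degen}. Put
\[
\pi_t=\chi_1\cdots\chi_{t-1}\prod_{i\le b_t}(z-y_i),\qquad \deg\pi_t=j_t-(\ell-t+1)(p-1).
\]
Then $\Lambda_{j_t}$ annihilates $f$ if and only if
\begin{equation}\label{eq:cond}
\pi_t\mid f\qquad\text{and}\qquad f\in\C g_s \pmod{\chi_s}\quad\text{for all } s\ge t .
\end{equation}

We need the following observation. Let $S\subseteq\{1,\ldots,\ell\}$, and let $\pi$ be coprime to $\chi_s$ for $s\in S$. Then for $(g_s)$ outside a proper algebraic set, no nonzero $P$ of degree less than $|S|(p-1)$ satisfies $\pi P\in\C g_s\pmod{\chi_s}$ for all $s\in S$. To see this, consider the linear map
\[
\big(P,(c_s)_{s\in S}\big)\longmapsto(\pi P-c_sg_s\bmod\chi_s)_{s\in S}
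\]
between spaces of dimension $|S|p$. Its determinant is a polynomial in the $g_s$. At $g_s=\chi_s/(z-a_s)$, a vector in its kernel has $P$ divisible by $\prod_{s\in S}g_s$. This forces $P=0$ and then $c_s=0$. So the determinant is not identically zero.

Apply the observation first with $\pi=\pi_t$ and $S=\{t,\ldots,\ell\}$. For generic $g=(g_1,\ldots,g_\ell)$, it shows that $\Lambda_{j_t}$ annihilates no nonzero polynomial of degree less than $j_t$. Hence the tuple $(Q^\circ_j)_{j\in J}$ of Lemma \ref{lem:degen} is defined and lies in $\cY_J$.

Next let $E_t$ be the space of polynomials of degree at most $j_t$ that satisfy (\ref{eq:cond}) with the congruence for $s=t$ omitted. It depends only on $g_{t+1},\ldots,g_\ell$, and $\dim E_t\ge p$. Apply the observation with $\pi=\pi_t\chi_t$ and $S=\{t+1,\ldots,\ell\}$. For generic $g$, no nonzero member of $E_t$ is divisible by $\chi_t$. So reduction modulo $\chi_t$ is an isomorphism $E_t\to\cP_p$, and $Q_{j_t}^\circ$ is a scalar multiple of the preimage $f_t$ of $g_t$.

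Fix a generic $g^0$. Choose $\xi_1,\ldots,\xi_p\in X$ such that, at $g^0$ and for every $t$, evaluation at these points is injective on $E_t$ and $f_t(\xi_1)\ne0$. These requirements say that a certain nonzero polynomial, of degree at most $2\ell k\le2k^2$ in each $\xi_i$, does not vanish. They can therefore be met in $X^p$.

Regard each $g_t$ as a point of the projective space of $\cP_p$. Near $g^0$ consider the map
\[
g\longmapsto\big(f_t(\xi_i)/f_t(\xi_1)\big)_{1\le t\le\ell,\ 2\le i\le p}.
\]
Its $t$-th group of components depends only on $g_t,\ldots,g_\ell$. As a function of $g_t$ alone, that group is an invertible projective transformation. The Jacobian is thus block triangular with nonsingular diagonal blocks, and the image contains an open subset of $\C^{\ell(p-1)}$.

A polynomial relation among the functions (\ref{eq:ratios}) would also hold with $\bar v$ replaced by an independent $w$. After clearing denominators it would hold on $\cY_J$, and hence on this open set. So there is no such relation. The last assertion follows from Remark \ref{rem:diff}.
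\end{proof}

\section{Lower bounds for recurrence relations}\label{sec:lower}
In this section we cut a recurrence into windows of consecutive steps and compare each window with Theorem \ref{thm:indep}. Cutting into windows is the usual approach to time--space tradeoffs, see \cite{T80}. Bounding transferred information by the rank of a Jacobian goes back to Abelson \cite{A80}.

\subsection{Recurrences with arbitrary transfer matrices}
The matrices $T_j$ need not have any connection with $A$. The following lemma shows that the memory nevertheless bounds a rank over the field $\C(z)$.

\begin{lemma}\label{lem:rank}
Let $n>2(k+1)^3$, $m\le k$, $\ell\le k+1$ and $c\le k(k+1)$. Let
\[
\theta:\Omega\to\R^c,\qquad P=(P_1,\ldots,P_\ell):\Omega\to\cP_{k+1}^{\,\ell}
\]
be $C^1$ maps on a nonempty open set $\Omega\subseteq\C^n$. Suppose that the vector $(P_1(A)v,\ldots,P_\ell(A)v)$, with $P=P(v)$, lies in a subspace of $\C^{\ell n}$ of dimension at most $mn$ that depends only on $\theta(v)$. Then there is a nonempty open set $\Omega'\subseteq\Omega$ such that, on each level set of $\theta$ in $\Omega'$, the vectors $P(v)$ span a space of dimension at most $m$ over $\C(z)$.
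\end{lemma}
\begin{proof}
Let $\Omega'$ be the open set on which the real Jacobian of $(\theta,P)$ has its largest rank. This rank is at most $c+2\ell(k+1)\le3(k+1)^2$. By the constant rank theorem, each $v\in\Omega'$ lies on a manifold of that codimension on which $\theta$ and $P$ are constant. The complex linear span $Z_v$ of this manifold contains its tangent space. So $Z_v$ has complex codimension at most $\frac32(k+1)^2$. By linearity, the subspace attached to $\theta(v)$ contains $(P_1(A)y,\ldots,P_\ell(A)y)$ for $P=P(v)$ and every $y\in Z_v$.

Suppose that $v_1,\ldots,v_{m+1}\in\Omega'$ have the same value of $\theta$, and that the polynomial matrix $\mathbf P(z)$ with columns $P(v_1),\ldots,P(v_{m+1})$ has rank $m+1$. It has a square submatrix of order $m+1$ whose determinant is nonzero and has degree at most $(m+1)k$. The Smith form of this submatrix shows that the block matrix $\mathbf P(A)$ has nullity at most $(m+1)k$. The image of $Z_{v_1}\times\cdots\times Z_{v_{m+1}}$ under $\mathbf P(A)$ therefore has dimension at least
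\[
(m+1)\big(n-\tfrac32(k+1)^2-k\big)\ge(m+1)n-2(k+1)^3>mn .
\]
This image lies in a subspace of dimension at most $mn$, a contradiction.
\end{proof}

\noindent We can now state the lower bounds for an individual matrix.

\begin{theorem}\label{thm:lower}
Let $A$ be nonderogatory of order $n>4(k+1)^3$, and let $m\ge1$.
\begin{enumerate}
\item[\rm(a)] $L(A,k,m)\ge k$.
\item[\rm(b)] If $A$ satisfies $N(k,p)$, then $\displaystyle L(A,k,m)\ge\frac{k}{16}\min\Big(p,\frac{k}{8m}\Big)$.
\item[\rm(c)] If $\rank\Phi[A]>2(k+1)^2$ for every nonzero $\Phi\in\cB_k$, then $L(A,k,m)\ge k(k+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a recurrence of length $L$. We may assume that $L\le k(k+1)$. Put $P_j=\kappa_jQ_j$.

For (a) and (c), let $\theta=(\theta_1,\ldots,\theta_k)$. The vector $(v,P_1(A)v,\ldots,P_k(A)v)$ is the image of $v$ under a linear map that depends only on $\theta$. Apply Lemma \ref{lem:rank} to $(1,P_1,\ldots,P_k)$, with $1$ in place of $m$. Two such vectors that are proportional over $\C(z)$ are equal. So on an open set the map $v\mapsto(Q_1,\ldots,Q_k)$ is constant on the level sets of $\theta$. On a smaller open set, where $\theta$ has constant rank, the real Jacobian of this map has rank at most $L$.

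By Lemmas \ref{lem:adm}(a) and \ref{lem:degen}, the set $\cY_{\{k\}}$ contains every monic polynomial with $k$ distinct roots. So the $k$ lower coefficients of $Q_k$ are algebraically independent. By Remark \ref{rem:diff}, the rank just considered is at least $k$ on a dense open set. This proves (a).

Under the hypothesis of (c) we have $\cR=0$. By Lemma \ref{lem:moment}(b), the entries of $M(v,w)$ are algebraically independent. By Remark \ref{rem:diff}, the map $v\mapsto M(v,\bar v)$ is a submersion into the Hermitian matrices on a dense open set. Triangular factorization identifies the positive definite matrices diffeomorphically with the tuples consisting of monic polynomials $Q_1,\ldots,Q_k$ and $k+1$ positive norms. So the rank equals $2(1+\cdots+k)=k(k+1)$ on a dense open set. This proves (c).

If $k<8m$, then (b) follows from (a). Otherwise put
\[
\ell=4m,\qquad p'=\min\big(p,\lfloor k/(8m)\rfloor+1\big)\ge2 .
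\]
Let $J=\{t+1,\ldots,t+\ell\}$ be a window contained in $(k/2,k]$. Put $\theta=(\theta_j)_{j\in J}$ and $c=\sum_{j\in J}c_j$. Since $\ell(p'-1)\le k/2$ and $N(k,p')$ holds, Theorem \ref{thm:indep} provides points $\xi_1,\ldots,\xi_{p'}$.

The vector $(P_j(A)v)_{j\in J}$ is the image of $u_t\in\C^{mn}$ under a linear map that depends only on $\theta$. So Lemma \ref{lem:rank} applies. On a level set of $\theta$ in $\Omega'$, all minors of order $m+1$ formed from the vectors $(P_j)_{j\in J}$ vanish identically in $z$. Hence, for each $i$, the vector $(P_j(\xi_i))_{j\in J}$ stays in a fixed subspace of $\C^\ell$ of dimension at most $m$.

Choose $v\in\Omega'$ near which $\theta$ has constant rank and at which the differentials of (\ref{eq:ratios}) are independent. The tangent space of the level set through $v$ has real codimension at most $c$. Restricted to this space, the forms $dP_j(\xi_i)$ span at most $mp'$ dimensions over $\C$. Before restriction they therefore span at most $mp'+c$ dimensions. Their span contains the differentials of the ratios (\ref{eq:ratios}), because the factors $\kappa_j$ cancel. Thus
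\begin{equation}\label{eq:window}
c\ \ge\ \ell(p'-1)-mp'\ \ge\ mp' .
\end{equation}
The interval $(k/2,k]$ contains at least $\lfloor k/(8m)\rfloor\ge k/(16m)$ disjoint windows. Adding (\ref{eq:window}) over them gives $L\ge kp'/16$, which proves (b).
\end{proof}

\subsection{Nonlinear recurrences at the nodes}
For polynomial Vandermonde matrices, entrywise products and quotients of columns cost no more than linear combinations. The next result shows that such operations do not avoid the tradeoff.

\begin{theorem}\label{thm:nonlinear}
Let $x_1,\ldots,x_n$ be distinct nodes such that $\diag(x_1,\ldots,x_n)$ satisfies $N(k,p)$, and let $k\ge8m$. Suppose that, on a nonempty open set of positive weights, the orthogonal polynomials satisfy
\[
u_j(x)=R_j\big(x,\theta_j,u_{j-1}(x)\big),\qquad \kappa_jQ_j(x)=S_j\big(x,u_j(x)\big),\qquad j=1,\ldots,k,
\]
at every node $x$. Here $u_j(x)\in\R^m$ and $\theta_j\in\R^{c_j}$ are $C^1$ functions of the weights, $\kappa_j\ne0$ does not depend on $x$, and $R_j,S_j$ are arbitrary maps that do not depend on the weights. Then
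\[
c_1+\cdots+c_k\ge\frac{k}{16}\min\Big(p,\frac{k}{8m}\Big).
\]
\end{theorem}
\begin{proof}
Write the weights as $|v_i|^2$, and take $\ell$, $p'$, $J$, $\theta$ and $c$ as in the preceding proof. Since $n>2k^2$, Theorem \ref{thm:indep} lets us choose $\xi_1,\ldots,\xi_{p'}$ among the nodes. The ratios (\ref{eq:ratios}) are constant on the level sets of the $C^1$ map
\[
v\longmapsto\big(\theta,u_t(\xi_1),\ldots,u_t(\xi_{p'})\big)\in\R^{c+mp'} .
\]
On an open set where this map has constant rank, their differentials span at most $c+mp'$ dimensions. This gives (\ref{eq:window}), and we add over the windows as before.
\end{proof}

\section{Construction of recurrence relations}\label{sec:upper}
In this section we give the upper bounds. Each recurrence below is valid for all $v$ outside a proper real algebraic set. The first applies the usual passage from quasiseparable matrices to recurrences \cite{EGO05,BOZ11,BMV17} to a suitable function of $A$.

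\begin{lemma}\label{lem:upper1}
Let $r$ have degree $d\ge1$, let $\rank(r(A)-r(A)^*)\le\rho$, and put $m_0=6d+\rho$. Then $L(A,k,m_0)\le2m_0(m_0+1)k$.
\end{lemma}
\begin{proof}
We may assume that $\tau=r(\infty)$ is finite. Otherwise replace $r$ by $1/(r-\tau_0)$, where $\tau_0$ is real and is not an eigenvalue of $r(A)$. This changes neither the degree nor the rank.

Write $r-\tau=a/b$ in lowest terms, so that $\deg a<\deg b=d$. The matrix $B=r(A)-\tau I$ has nullity less than $d$. Hence there is an invertible matrix $Y$ with $\rank(B-Y^{-1})\le d$.

Let $\Pi_j$ be the orthogonal projector onto $K_j$. For a matrix $H$ put
\[
\nu_j(H)=\rank\,(I-\Pi_j)H\Pi_j=\dim(K_j+HK_j)-\dim K_j .
\]
The second expression shows that $\nu_j(H^{-1})=\nu_j(H)$ for invertible $H$. Since $K_j+BK_j\subseteq b(A)^{-1}K_{j+d}$, we have $\nu_j(B)\le d$. The matrix $B^*$ differs from $B$ by a multiple of $I$ and a matrix of rank at most $\rho$. So $\nu_j(B^*)\le d+\rho$, and therefore
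\[
\nu_j(Y)\le2d,\qquad\nu_j(Y^*)\le2d+\rho .
\]
Put $E=K_d+\range(YB-I)$, so that $\dim E\le2d$. Define
\[
U_j=(I-\Pi_j)(YK_j+E),\qquad V_j=\Pi_jYK_j^\perp,\qquad W_j=U_j+V_j .
\]
Then $\dim U_j\le4d$ and $\dim V_j=\nu_j(Y^*)$. Hence $\dim W_j\le m_0$. Also $W_0=E$.

We claim that $q_j\in U_j$. For $j<d$ this holds because $A^jv\in E$. For $j\ge d$, the vector $b(A)A^{j-d}v$ comes from a polynomial of degree exactly $j$, and
\[
b(A)A^{j-d}v=Ya(A)A^{j-d}v-(YB-I)b(A)A^{j-d}v\in YK_j+E .
\]
This proves the claim. Since $\Pi_{j+1}-\Pi_j$ projects onto $q_j$, we have
\[
V_{j+1}\subseteq V_j+\C q_j,\qquad U_{j+1}\subseteq U_j+\C q_j+\C(I-\Pi_j)Yq_j .
\]
Moreover $\Pi_jYq_j\in V_j$. It follows that $W_{j+1}\subseteq W_j+\C\,Yq_j$.

Let $u_j$ be a list of $m_0$ vectors that span $W_j$, beginning with $q_j$. For $u_0$ take $v,\ldots,A^{d-1}v$, then a fixed basis of $\range(YB-I)$ multiplied by the first coordinate of $v$, and then zeros. This list is linear in $v$. Each step applies $Y$ once and forms $m_0$ combinations of $m_0+1$ vectors, so it uses $2m_0(m_0+1)$ real coefficients. All the spaces are obtained from $v$ and $\bar v$ by rational operations. Outside a proper real algebraic set, the coefficients can therefore be taken to be rational functions of $v$ and $\bar v$.
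\end{proof}

\noindent The other two upper bounds keep $v$ in memory and rebuild the Arnoldi vectors from it.

\begin{lemma}\label{lem:upper2}
Let $m\ge2$. Then $L(A,k,m)\le k(k+1)$. If in addition $m\le k$, and a nonzero $\Phi$ of degree at most $\delta$ in each variable has $\rank\Phi[A]\le\rho$, then $L(A,k,m)\le24(\delta+\rho)k^2/m$.
\end{lemma}
\begin{proof}
For the first bound, let $\theta_j$ list the $j$ lower coefficients of $Q_j$, and let step $j$ apply $Q_j(A)$ to the stored vector $v$.

For the second bound, write $\Phi[A]=G_1^*G_2$, where $G_1$ and $G_2$ have $\rho$ rows. With $M=M(v,\bar v)$,
\[
\langle\zeta^az^b\Phi,M\rangle=(G_1A^av)^*(G_2A^bv),\qquad 0\le a,b\le k-\delta .
\]
These multiples of $\Phi$ span a subspace of $\cB_k$ of codimension at most $2\delta(k+1)$. So $M$ is determined by the vectors $G_1A^av$ and $G_2A^bv$ and by its values on a basis of a fixed complement. This is a list of at most $4(\delta+\rho)(k+1)$ real polynomial functions of $v$. It determines $Q_1,\ldots,Q_k$.

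Once in every $m-1$ steps, use this list as the coefficient vector and form the next $m-1$ Arnoldi vectors from $v$. The remaining steps only permute blocks. The length is at most
\[
4(\delta+\rho)(k+1)\Big\lceil\frac{k}{m-1}\Big\rceil\le4(\delta+\rho)\cdot2k\cdot\frac{3k}{m}. \qedhere
\]
\end{proof}

\begin{remark}
The transfer matrices in Lemma \ref{lem:upper2} are not cheap to apply. The lemma shows that the lower bounds on the length cannot be improved. It is not a bound on arithmetic cost.
\end{remark}

\section{The three regimes}\label{sec:regimes}
In this section we combine the preceding results and give some applications.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Extra memory can be left unused, so the upper bounds follow from Lemmas \ref{lem:upper1} and \ref{lem:upper2}. The class contains a matrix of order greater than $4(k+1)^3$. Theorem \ref{thm:lower}(a) gives the lower bound in (I).

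If $\cA$ is not lemniscatic, the definition fails for the parameters $(k,4(k+1)^4)$. So some $A\in\cA$ satisfies $N(k,k+1)$, and Theorem \ref{thm:lower}(b) gives $L(A,k,m)\ge k^2/(128m)$.

If $\cA$ is not algebraic, some $A\in\cA$ has $\rank\Phi[A]>4(k+1)^3$ for all nonzero $\Phi\in\cB_k$. Taking $\Phi=1$ shows that its order exceeds $4(k+1)^3$. Theorem \ref{thm:lower}(c) then applies.
\end{proof}

\noindent The lower bounds carry over to the sequence of GMRES iterates.

\begin{corollary}
Let $A$ be nonderogatory and invertible, and let $y_j\in K_j$ minimize $\|v-Ay_j\|$. Consider a recurrence of the form (\ref{eq:rec}), with memory $m$ and $C^1$ coefficients, whose first blocks are $y_1,\ldots,y_{k+1}$ on a nonempty open set of vectors $v$. Its length is at least $L(A,k,m+1)$.
\end{corollary}
\begin{proof}
The vector $Ay_j$ is the orthogonal projection of $v$ onto the $j$-th Krylov space of $Av$. So $A(y_{j+1}-y_j)$ is a multiple of the $j$-th Arnoldi vector of $Av$. The multiplier is rational in $v$ and $\bar v$. It is defined and nonzero when the minimal polynomial of $v$ has degree $j+1$, since then $Ay_{j+1}=v\ne Ay_j$. Hence it is nonzero on a dense open set. Now take $Av$ as the starting vector, merge the first two steps, and store $A(y_{j+1}-y_j)$ in one additional block.
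\end{proof}

\begin{example}\label{ex:ellipse}{\bf (Ellipses and tridiagonal Toeplitz matrices are in regime II)}
Fix $\gamma$ with $0<|\gamma|<1$ and put $\psi(w)=w+\gamma/w$. This function maps the unit circle bijectively onto an ellipse. Normal matrices with distinct eigenvalues on this ellipse form an algebraic class with parameters $(2,0)$.

The class is not lemniscatic. Let $r=a/b$ have degree $d\ge1$, and put $\Delta=\bar b(\zeta)a(z)-\bar a(\zeta)b(z)$. On the ellipse, $\Delta(\bar z,z)$ is a trigonometric polynomial of degree at most $2d$. If it had more than $4d$ zeros, then $g=r\circ\psi$ would satisfy $g(w)=\bar g(1/w)$. Together with $g(w)=g(\gamma/w)$ this gives $g(w)=g(|\gamma|^2w)$, so $g$ would be constant. Hence $\rank\Delta[A]\ge n-4d$.

Now let $A=Z_0+\gamma Z_0^T$, where $Z_0$ is the lower shift matrix. It is nonderogatory. It differs by rank at most two from a circulant $A'$ whose eigenvalues are distinct points of the ellipse. The powers $A^b$ and $(A')^b$, $b\le\delta$, agree on a subspace of codimension at most $2\delta$. Thus $\rank(\Phi[A]-\Phi[A'])\le4\delta$ for $\Phi\in\cB_\delta$, and these Toeplitz matrices are in regime II as well. The special starting vector $e_1$ gives a three-term recurrence, so the lower bound cannot be asserted for each single starting vector.
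\end{example}

\begin{example}{\bf (Planar grids are in regime III)}
Take the $N^2$ nodes $a+ib$ with integers $1\le a,b\le N$. For nonzero $\Phi\in\cB_\delta$, the function $\Phi(\bar z,z)$ is a nonzero polynomial in $a,b$ of degree at most $2\delta$. It vanishes at no more than $2\delta N$ nodes. So these diagonal matrices do not form an algebraic class.
\end{example}

\section{Conclusion}
We determined, up to constant factors, the shortest recurrences with arbitrary transfer matrices for the generic orthogonal polynomials of any class of nonderogatory matrices, in the ranges of memory stated in Theorem \ref{thm:main}. Lemniscatic classes have recurrences of linear length with bounded memory. For the other algebraic classes the optimal length is of order $k^2/m$. For all remaining classes the Arnoldi relation is already shortest. The tradeoff comes from the independence of values in Theorem \ref{thm:indep}, which also covers nonlinear recurrences at the nodes.

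The lower bounds concern exact recurrences on open sets of complex starting vectors, or of positive weights, and they require $n$ to exceed a polynomial in $k$. They do not address approximate recurrences, real starting vectors for nondiagonal matrices, or the range in which $k$ is comparable with $n$.

\end{document}
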